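\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\Aa}{\mathbb{A}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Tt}{\mathcal{T}}
\DeclareMathOperator{\ind}{ind}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[Generalized entropies and the discrete logarithm]{An inverse theorem for generalized entropies modulo a prime and the discrete logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 39B52, 94A17; Secondary 11B30, 20J06}
\keywords{Generalized entropies, functional equation, entropy modulo a prime, discrete logarithm, affine group, inverse theorem}

\begin{abstract}
We describe the functions on a prime field $\Fp$ that satisfy the functional equation of Shannon entropy for a positive proportion of its arguments, however small. On a positive proportion of $\Fp$, such a function is the sum of a multiple of Kontsevich's entropy, an affine function, and an entropy built from the discrete logarithm. Neither kind of entropy can be omitted. For a fixed integer degree $\alpha\neq 0,1$ and large $p$, only power functions occur. The proof recovers, from the valid instances of the equation, an affine group over a ring with $p^2$ elements; it gives no explicit constants. We also treat measurable real functions that satisfy the equation on a set of positive measure.
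\end{abstract}

\maketitle

\section{Motivation and results}

The subject of this paper is the functional equation
\begin{equation}\label{eq:main}
u(1-x)+(1-x)^\alpha u\left(\frac{y}{1-x}\right)=u(y)+(1-y)^\alpha u\left(\frac{1-x-y}{1-y}\right),
\end{equation}
when it is only known to hold for a positive proportion of the pairs $(x,y)$. Our main case is that of a function $u:\Fp\to\Fp$, with $p$ prime and $\alpha$ an integer. The word \emph{pair} always refers to a pair such that $xy(1-x)(1-y)(1-x-y)\neq0$.

The equation expresses the chain rule for two exclusive events of probabilities $x$ and $y$: the total information does not depend on which event is observed first. Bennequin and Vigneaux \cite{BV} showed that its measurable solutions on $[0,1]$ are the multiples of Shannon's entropy
\[
H(x)=-x\log x-(1-x)\log(1-x)
\]
when $\alpha=1$, and of $x^\alpha+(1-x)^\alpha-1$ for the other $\alpha>0$. They found the modular group hidden in the equation, and suggested a wider relation between conditional probabilities and arithmetic.

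One such relation is due to Kontsevich \cite{Kontsevich}. Modulo $p$, the equation with $\alpha=1$ is solved by the reduction of the integer polynomial
\[
H_p(x)=\frac{1-x^p-(1-x)^p}{p},
\]
and its symmetric solutions are the multiples of $H_p$; see also \cite{Leinster}. One might expect other solutions, of the form
\[
e_\ell(x)=x\,\ell(x)+(1-x)\,\ell(1-x),
\]
but there is no nonzero homomorphism $\ell:\Fp^\times\to\Fp$. The discrete logarithm, however, fails to be one only because of a carry. Fix a primitive root $\varrho$, and define $\ind x\in\{0,\dots,p-2\}$ by $x=\varrho^{\ind x}$. A \emph{bracket logarithm of rank $d$} is a function
\[
\ell(x)=\sum_{j=1}^d k_j\lfloor\theta_j\ind x\rfloor,\qquad k_j\in\Fp,\quad\theta_j\in\Rr.
\]
We shall see that these functions are the only new source of partial solutions. We allow a different unknown in each term:
\begin{equation}\label{eq:pexider}
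v_1(1-x)+(1-x)^\alpha v_2\left(\frac{y}{1-x}\right)=u(y)+(1-y)^\alpha v_3\left(\frac{1-x-y}{1-y}\right).
\end{equation}
Here is our main result.

\begin{theorem}\label{thm:shannon}
For every $\delta>0$ there are $\eta>0$ and $d\geq1$ with the following property. Let $p$ be a prime, and let $u,v_1,v_2,v_3:\Fp\to\Fp$ satisfy \eqref{eq:pexider}, with $\alpha=1$, on a set $\Omega$ of at least $\delta p^2$ pairs. Then there exist $\lambda,A,B\in\Fp$ and a bracket logarithm $\ell$ of rank $d$ such that
\begin{equation}\label{eq:form}
u(y)=\lambda H_p(y)+e_\ell(y)+Ay+B
\end{equation}
for at least $\eta p^2$ pairs $(x,y)\in\Omega$.
\end{theorem}

For the generalized entropies, no new functions appear.

\begin{theorem}\label{thm:tsallis}
For every $\delta>0$ there are $\eta>0$ and $N$ with the following property. Let $p$ be a prime, and suppose that $t^\alpha$ and $t^{\alpha-1}$ each take at least $N$ values on $\Fp^\times$. If $u,v_1,v_2,v_3:\Fp\to\Fp$ satisfy \eqref{eq:pexider} on a set $\Omega$ of at least $\delta p^2$ pairs, then there exist $A,B,C\in\Fp$ such that
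\[
u(y)=Ay^\alpha+B(1-y)^\alpha+C
\]
for at least $\eta p^2$ pairs $(x,y)\in\Omega$.
\end{theorem}

The hypothesis on $\alpha$ holds for any fixed integer $\alpha\neq0,1$ once $p$ is large. Two further results complete the picture.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\alpha=1$.
\begin{enumerate}
\item If \eqref{eq:form} holds for $m$ values $y\neq0,1$, with $\ell$ of rank $d$, then there are $v_1,v_2,v_3$ such that \eqref{eq:pexider} holds for at least $m(p-3)/(2^d+3^d)^4$ pairs.
\item As $p\to\infty$, the function $e_{\ind}$ satisfies \eqref{eq:main} for at least $(11/60-o(1))p^2$ pairs. It agrees with $\lambda H_p(y)+Ay+B$ at only $o(p)$ points, uniformly in $\lambda,A,B$.
\item For fixed $d$, the function $H_p$ agrees with $e_\ell(y)+Ay+B$ at only $o(p)$ points, uniformly in $A$, $B$ and $\ell$ of rank $d$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Real probabilities]\label{thm:real}
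Let $\alpha>0$. Suppose that measurable functions $u,v_1,v_2,v_3:(0,1)\to\Rr$ satisfy \eqref{eq:pexider} on a set $\Omega\subset\{x,y>0,\ x+y<1\}$ of positive Lebesgue measure. Then there are real constants $A,B,C$ such that, on a subset of $\Omega$ of positive measure, $u(y)=AH(y)+By+C$ if $\alpha=1$, and $u(y)=Ay^\alpha+B(1-y)^\alpha+C$ if $\alpha\neq1$.
\end{theorem}

The real case is much easier. Near a density point the equation holds most of the time, so $u$ can be corrected by a majority vote, as in \cite{BLR}. There are no density points modulo $p$, and $e_{\ind}$ shows that such a correction is impossible there. Instead, we read the valid instances of the equation as the relations of a group. We prove first that these relations are consistent (Section \ref{sec:consistency}). We then show that a large subgroup acts by affine maps on a ring isomorphic to $\Zz/p^2$ or $\Fp[\varepsilon]/(\varepsilon^2)$ (Section \ref{sec:rigidity}). The ring determines $\lambda$, and the dilations determine $\ell$. Since the argument takes place in an ultraproduct, it gives no values for $\eta$, $d$ or $N$.

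The classical characterizations, due to Tverberg \cite{Tverberg}, Dar\'oczy \cite{Daroczy}, and Kannappan and Ng \cite{KN}, assume an equation of this type on the whole triangle. So do \cite{BV} and Maksa's solution with four unknown functions \cite{Maksa}. The stability theorems surveyed in \cite{GM} allow a small error, but at every pair. To our knowledge, the case in which the equation may fail arbitrarily at most pairs had not been treated.

For Cauchy's equation modulo $p$, that case is settled by the theorem of Balog, Szemer\'edi and Gowers \cite{BS,Gowers} together with Freiman's theorem, and integer parts appear there too. Equation \eqref{eq:main} is a cocycle condition of one degree higher, as Kontsevich observed. The closest earlier work in that degree is by Gowers and Long \cite{GL}, on partially associative operations. We borrow from them the idea of selecting relations at random so as to control spherical diagrams. Their method produces a metric approximation to a group, whereas the homogeneity of \eqref{eq:main} will give us an exact one.

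The main theorem accounts for nearly all the valid pairs.

\begin{cor}
For every $\delta>0$ there are $n$ and $d$ such that, for any prime $p$ and any $u,v_1,v_2,v_3:\Fp\to\Fp$, there is a list of at most $n$ functions of the form \eqref{eq:form}, of rank $d$, with the following property. For all but $\delta p^2$ of the pairs that satisfy \eqref{eq:pexider} with $\alpha=1$, some function of the list agrees with $u$ at $y$.
\end{cor}
\begin{proof}
Apply Theorem \ref{thm:shannon} to the valid pairs not yet accounted for, as long as there are $\delta p^2$ of them. This can be repeated at most $1/\eta$ times.
\end{proof}

\section{The affine group and its ultraproducts}

\subsection{Triangles}
Let $\Aa$ be the affine group of a field $F$. Its elements are the maps $g=(z,s):w\mapsto z+sw$; we call $z$ the \emph{point} and $s$ the \emph{scale} of $g$. We identify $F$ with the subgroup of translations. Let $K$ be a second copy of $(F,+)$, on which $\Aa$ acts by $g\cdot k=s^\alpha k$.

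The \emph{shape} of three distinct points $z_0,z_1,z_2$ is $y=(z_1-z_0)/(z_2-z_0)$. For a function $f$ and a set $\Omega$ of pairs, put
\begin{align*}
c_f(z_0,z_1,z_2)&=(z_2-z_0)^\alpha f(y),\\
P(z_0,z_1,z_2)&=\{z_0+(1-x)(z_2-z_0)\mid (x,y)\in\Omega\}.
\end{align*}
If the points are not distinct, put $c_f=0$ and $P=\emptyset$. Then $c_f(gT)=g\cdot c_f(T)$ and $P(gT)=gP(T)$. If \eqref{eq:pexider} holds on $\Omega$, then for every $\omega\in P(z_0,z_1,z_2)$,
\begin{equation}\label{eq:cone}
c_u(z_0,z_1,z_2)=c_{v_2}(z_0,z_1,\omega)-c_{v_3}(z_1,\omega,z_2)+c_{v_1}(z_0,\omega,z_2).
\end{equation}
Each term on the right involves only $\omega$ and one side of the triple.

A \emph{triangle} is an element $T=(g_0,g_1,g_2)$ of $\Aa^3$. Its shape, $c_f(T)$ and $P(T)$ are those of its three points.

\subsection{Rings with $p^2$ elements}
Let $W(a,b)$ be the reduction of $((a+b)^p-a^p-b^p)/p$, so that $W(a,b)=(a+b)H_p(a/(a+b))$ on $\Fp$ when $a+b\neq0$. For $\lambda\in\Fp$, let $R_\lambda$ be the ring $\Fp\times\Fp$ with
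\[
(a,k)+(b,l)=(a+b,\,k+l+\lambda W(a,b)),\qquad (a,k)(b,l)=(ab,\,al+bk).
\]
The ring $R_0$ is $\Fp[\varepsilon]/(\varepsilon^2)$. For $\lambda\neq0$, the map $(a,k)\mapsto a^p-pk/\lambda$ identifies $R_\lambda$ with $\Zz/p^2$. Since $H^2(\Zz/p,\Zz/p)$ has order $p$, every central extension of $\Fp$ by $\Fp$ is equivalent to the additive group of some $R_\lambda$.

\subsection{Ultraproducts}
Let $F$ now be a nonprincipal ultraproduct of fields $\mathbb F_{p_n}$, with $p_n\to\infty$. It has characteristic zero, so its additive group is divisible and has no proper subgroup of finite index. An \emph{internal} set or function is an ultraproduct of finite sets or of functions between them. A \emph{$\sigma$-internal} set is a countable union of internal subsets of an internal set. The objects $W$, $H_p$, $R_\lambda$ and $t\mapsto t^\alpha$ have internal versions, denoted in the same way.

We use the following standard facts; see \cite{ES}, and \cite{Hrushovski} for their use with approximate groups.
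\begin{enumerate}
\item[(U1)] If countably many internal sets cover an internal set, then finitely many of them do. Hence an internal function with countable range has finite range, and a $\sigma$-internal subgroup of finite index in an internal group is internal.
\item[(U2)] Normalized counting defines a complete probability measure on each nonempty internal set, its Loeb measure, which is preserved by internal bijections. Every \emph{non-null} set, that is, every measurable set of positive measure, contains a non-null internal set. Fubini's theorem holds on products.
\end{enumerate}
Two consequences will be used repeatedly. First, if $D\subset X\times X'$ is measurable, then for almost every $(x,x')\in D$ there is a non-null set of $\tilde x$ with $(\tilde x,x')\in D$. We call this \emph{doubling} the variable $x$. Second, if $f(x,x')$ is internal, then so is the $j$-th most frequent value $f_j(x')$ of $f(\cdot,x')$, for $j=1,2,\dots$ (break ties in a fixed order, and repeat the last value if necessary). Every value that $f(\cdot,x')$ takes on a non-null set is one of the $f_j(x')$.

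\begin{lem}\label{lem:countable}
Let $V$ be an internal function on $X^n$, and let $D\subset X^n$ be measurable. Suppose that, for each $i$, there are countably many internal functions independent of the $i$-th variable such that $V$ agrees with one of them at almost every point of $D$. Then, outside a null set, $V$ takes countably many values on $D$.
\end{lem}
\begin{proof}
Suppose that the hypothesis holds with functions independent of all the variables in a set $I$, and let $i\notin I$. Write $x$ for the variables in $I$, $x'$ for the $i$-th one, and $w$ for the rest. At almost every point of $D$ we have $V=f(x',w)=f'(x,w)$ for one of countably many couples $(f,f')$. By doubling $x'$, at almost every point where $f=f'$, the common value is taken by $f(\cdot,w)$ on a non-null set. It is therefore some $f_j(w)$. So we may add $i$ to $I$, and conclude by induction.
\end{proof}

\subsection{The limit of a sequence of counterexamples}\label{sec:limit}
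Suppose that Theorem \ref{thm:shannon} or Theorem \ref{thm:tsallis} fails for some $\delta$. For each $n$, take a counterexample with $\eta=1/n$ and with $d=n$, respectively $N=n$. The primes tend to infinity, since a constant always accounts for one pair. Remove from each $\Omega$ the pairs whose second coordinate occurs fewer than $\delta p/2$ times, and pass to the ultraproduct.

We obtain internal functions $u,v_1,v_2,v_3$ that satisfy \eqref{eq:pexider} on a non-null internal set $\Omega$. Let $\Omega_*$ be its projection to the coordinate $y$. The function $t^\alpha$ takes each value on a null set. In the case of Theorem \ref{thm:tsallis}, which we refer to as $\alpha\neq1$, so does $t^{\alpha-1}$. To reach a contradiction, it suffices to show that $u$ has the asserted form on a non-null subset of $\Omega_*$.

We keep this setting in the next two sections, and write $c=c_u$.

\section{Consistency}\label{sec:consistency}

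Let $\mathcal F$ be the abstract free group on symbols $X_g,Y_g,Z_g$, for $g\in\Aa$. Let $\pi:\mathcal F\to\Aa$ send each symbol to its subscript; through $\pi$, the group $\mathcal F$ acts on $K$. Given $\Bb\subset\Aa^2$, let $\Gg$ be the quotient of $K\rtimes\mathcal F$ by the relations
\begin{equation}\label{eq:relations}
X_gY_h=c(1,g,gh)\,Z_{gh},\qquad (g,h)\in\Bb.
\end{equation}
We still write $\pi$ for the induced homomorphism $\Gg\to\Aa$, which is trivial on $K$.

\begin{theorem}\label{thm:consistency}
There is a non-null internal set $\Bb\subset\Aa^2$ such that $K\to\Gg$ is injective and, for every $(g,h)\in\Bb$, the shape of $(1,g,gh)$ lies in $\Omega_*$.
\end{theorem}

A \emph{sphere} is a finite cell decomposition of the oriented $2$-sphere into triangular faces, with vertices colored $0,1,2$ so that each face has all three colors. It need not be simplicial. The colors give each face a sign, and adjacent faces have opposite signs. A \emph{wheel} is the union of the faces around a vertex in a simplicial sphere; that vertex is its \emph{apex}, and the others form its \emph{rim}.

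For $\Tt\subset\Aa^3$, a \emph{$\Tt$-labelling} of a sphere, or of a union of faces, assigns an element of $\Aa$ to each vertex so that every face, read in the order of the colors, belongs to $\Tt$. Its \emph{value} is the signed sum of $c$ over the faces.

\begin{lem}\label{lem:ae}
There is a non-null, internal, $\Aa$-invariant set $\Tt$ of triangles with shapes in $\Omega_*$ such that almost every $\Tt$-labelling of any simplicial sphere has value zero.
\end{lem}
\begin{proof}
For $w\in F$ and a color $i$, the set
\[
\Tt_i(w)=\{T=(g_0,g_1,g_2)\mid g_iw\in P(T)\}
\]
is internal and invariant. Consider a wheel with apex of color $i$. For a labelling $\mathbf g$, let $g_*$ be the label of the apex, and let $P(\mathbf g)$ be the intersection of the sets $P(T)$ over the faces. The couples $(\mathbf g,w)$ such that $P(\mathbf g)$ is null and contains $g_*w$ form a null set. There are countably many wheels. Hence almost every $w$ has the following property: for almost every $\Tt_i(w)$-labelling $\mathbf g$ of any wheel with apex of color $i$, the set $P(\mathbf g)$ is non-null.

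The mean, over $(w_0,w_1,w_2)$, of the measure of
\[
\Tt=\Tt_0(w_0)\cap\Tt_1(w_1)\cap\Tt_2(w_2)
\]
is the mean cube of the measure of $P(T)$, which is positive. We choose $w_0,w_1,w_2$ with the above property and with $\Tt$ non-null.

Let $\omega\in P(\mathbf g)$, and sum \eqref{eq:cone} over the faces of the wheel, with signs. The terms that involve the apex cancel. So the value of the wheel equals an internal function of $\omega$ and of the labels of the rim. When $P(\mathbf g)$ is non-null, this is a value taken for a non-null set of $\omega$. It is thus given by one of countably many internal functions of the rim.

The value of a simplicial sphere therefore satisfies the hypothesis of Lemma \ref{lem:countable}, on the set of $\Tt$-labellings. Let $D_k$ be the set of those with value $k$; countably many $D_k$ cover almost all of them. Since $gD_k=D_{g\cdot k}$, and the orbit of any $k\neq0$ is infinite, $D_k$ is null for $k\neq0$.
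\end{proof}

\begin{lem}\label{lem:all}
There is a non-null, internal, $\Aa$-invariant set $\Tt'\subset\Tt$ such that every $\Tt'$-labelling of any sphere has value zero.
\end{lem}
\begin{proof}
We use three discs, each inside a simplicial sphere:
\begin{enumerate}
\item[(a)] one face of an octahedron;
\item[(b)] two adjacent faces of an octahedron;
\item[(c)] a wheel, inside the bipyramid with the same rim.
\end{enumerate}
In each case the sphere is obtained from the disc by successively doubling vertices: the three vertices in (a), the ends of the common edge in (b), and the apex in (c). Call a $\Tt$-labelling of the disc \emph{replaceable} if it has a non-null set of extensions to $\Tt$-labellings of the sphere with value zero. By doubling and Lemma \ref{lem:ae}, almost every $\Tt$-labelling of each disc is replaceable. Inside any labelled sphere, a replaceable disc can be exchanged for the complementary disc, in a non-null set of ways, without changing the value.

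Replaceability is $\Aa$-invariant. Therefore, for \emph{every} label of the apex, almost every $\Tt$-labelling of a wheel is replaceable. Call a labelled edge \emph{regular} if almost every $\Tt$-labelling of (b) with this common edge is replaceable. Almost every triangle of $\Tt$ is replaceable and has three regular edges. Applying (U2) in the quotient of $\Aa^3$ by $\Aa$, we find a non-null, internal, invariant set $\Tt'$ of such triangles.

Take a sphere with a $\Tt'$-labelling, and call its vertices and edges \emph{old}. We modify it in three steps.

First, replace each face by seven faces, using (a). Each old edge now lies in two faces whose third vertices are new and distinct. These discs of type (b) have no face in common. By regularity, they are all replaceable for almost every choice made so far.

Second, replace each of these discs by six faces. No two old vertices are adjacent any more, and each of them is the apex of a wheel whose rim consists of distinct new vertices. For almost every choice made so far, all these wheels are replaceable.

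Third, replace the wheels, using (c).

The result is a simplicial sphere that does not depend on the choices and has only new vertices. By Fubini's theorem, a non-null set of its $\Tt$-labellings have the value of the original sphere. By Lemma \ref{lem:ae}, this value is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
Let $\Bb=\{(g,h)\mid(1,g,gh)\in\Tt'\}$, and put $r_{g,h}=X_gY_hZ_{gh}^{-1}$. The conjugates of these words commute with $K$. Hence any element of the kernel of $K\to\Gg$ has the form
\begin{equation}\label{eq:identity}
\sum_i\epsilon_i\,\pi(w_i)\cdot c(1,g_i,g_ih_i),\qquad\text{where}\quad\prod_i w_i\,r_{g_i,h_i}^{\epsilon_i}\,w_i^{-1}=1\ \text{ in }\mathcal F
\end{equation}
and $\epsilon_i=\pm1$. Such an identity defines a $2$-cycle in the universal cover of the complex of the presentation with relators $r_{g,h}$, $(g,h)\in\Bb$. The sum in \eqref{eq:identity} is an equivariant linear function of this cycle.

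By Hurewicz's theorem, the $2$-cycles form the second homotopy module of the complex. This module is generated by connected spherical pictures \cite{BP}. Dually, it is generated by cell decompositions of the sphere whose oriented edges are marked with generators so that each face reads a relator or its inverse.

In such a decomposition, color the vertices so that the edges $X$, $Y$, $Z$ go from $0$ to $1$, from $1$ to $2$, and from $0$ to $2$. This is consistent, because adjacent corners share the end of an edge. Since $\pi$ kills the relators, we can label the vertices by elements of $\Aa$ so that an edge with subscript $g$ goes from a label $g'$ to the label $g'g$. This is a $\Tt'$-labelling, and the linear function above is its value, up to the action of $\Aa$. It vanishes by Lemma \ref{lem:all}.
\end{proof}

\section{Rigidity: proof of Theorems \ref{thm:shannon} and \ref{thm:tsallis}}\label{sec:rigidity}

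We begin with a form of the noncommutative Balog--Szemer\'edi--Gowers theorem (cf. \cite{Tao}). It holds independently of the setting of Section \ref{sec:limit}.

\begin{lem}\label{lem:bsg}
Let $G$ be an internal group, $\Lambda$ any group, and $\pi:\Lambda\to G$ a homomorphism. Let $X,Y,Z:G\to\Lambda$ be sections of $\pi$ such that $X_gY_h=Z_{gh}$ on a non-null internal set $\Bb\subset G^2$. Then there is a $\sigma$-internal set $S\subset G^2$ such that the group $\Gamma$ generated by the elements $X_gX_{g'}^{-1}$, $(g,g')\in S$, has the following properties.
\begin{enumerate}
\item The group $\Gamma\cap\ker\pi$ is countable, and $\pi(\Gamma)$ has finite index.
\item There are $\xi,\zeta\in\Lambda$ such that $X_g\in\Gamma\xi$ and $Z_{gh}\in\Gamma\zeta$ on a non-null internal subset of $\Bb$.
\end{enumerate}
\end{lem}
\begin{proof}
Say that $m$ is a \emph{neighbor} of $k$ if $(m,m^{-1}k)\in\Bb$. By doubling, we can choose $m_0$ such that
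\[
\Bb_0=\{(g,h)\in\Bb\mid m_0\text{ is a neighbor of }gh\}
\]
is non-null, and such that almost every couple $(k,k')$ with the common neighbor $m_0$ has a non-null set of common neighbors. Let $S$ consist of the $(g,g')$ for which $(g,h)$ and $(g',h)$ lie in $\Bb_0$ for a non-null set of $h$. This set is symmetric and $\sigma$-internal.

For these $h$, and for any common neighbor $m$ of $k$ and $k'$,
\[
X_gX_{g'}^{-1}=Z_{gh}Z_{g'h}^{-1},\qquad Z_k^{-1}Z_{k'}=Y_{m^{-1}k}^{-1}Y_{m^{-1}k'}.
\]
So a product $\gamma$ of $n$ generators $X_{g_i}X_{g_i'}^{-1}$ equals
\[
Z_{g_1h_1}\left(\prod_{i=1}^{n-1}Y^{-1}_{m_i^{-1}g_i'h_i}\,Y_{m_i^{-1}g_{i+1}h_{i+1}}\right)Z^{-1}_{g_n'h_n}
\]
for a non-null set of parameters $(h_1,m_1,h_2,\dots,m_{n-1},h_n)$. The parameters correspond bijectively to the first $2n-1$ subscripts. If $\pi(\gamma)=1$, these subscripts determine the last one, and hence $\gamma$. Distinct such products in $\ker\pi$ thus give disjoint non-null subsets of $G^{2n-1}$, so there are only countably many.

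By doubling again, there is a non-null set of $(g,h,g',g'')$ such that $(g,g')$ and $(g,g'')$ lie in $S$, while $(g,h)$ and $(g'',h)$ lie in $\Bb_0$. Change the variable $g''$ to $k=g''h$, and fix $(g',k)$ so that the set of $(g,h)$ remains non-null. This proves (2), with $\xi=X_{g'}$ and $\zeta=Z_k$. Finally, $\pi(\Gamma)$ contains the non-null set of the corresponding $gg'^{-1}$, so it has finite index.
\end{proof}

Let $\Bb$ and $\Gg$ be given by Theorem \ref{thm:consistency}. An element of $\Gg$ is represented by an element of $K$ followed by a word, and the representatives of each length form an internal set. For $D$ internal, call a subset of $D\times\Gg^m$ \emph{definable} if it is the union of the images of countably many internal sets of representatives. A map is definable if its graph is.

Two representatives are equal in $\Gg$ when they differ by finitely many applications of the relations, and this is a $\sigma$-internal condition. So definable sets are stable under finite intersections, countable unions, projections and the group operations. By (U1), for $D$ internal:
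\begin{itemize}
\item a definable subset of $D\times\Gg$ that projects onto $D$ contains the graph of a definable map;
\item a definable map $D\to\Gg$ with countably many values modulo $K$ has finitely many values modulo $K$;
\item a definable map $D\to K$ is internal.
\end{itemize}
The last point uses the injectivity of $K\to\Gg$.

A \emph{quasi-logarithm} is an internal function $\ell:F^\times\to F$ whose \emph{defect} $\ell(st)-\ell(s)-\ell(t)$ takes finitely many values.

\begin{theorem}\label{thm:structure}
There exist $\lambda\in F$, a quasi-logarithm $\ell$, and internal functions $\phi_1,\phi_2,\phi_3:\Aa\to F$ such that $u_0=u-\lambda H_p-e_\ell$ satisfies
\begin{equation}\label{eq:coboundary}
c_{u_0}(1,g,gh)=\phi_1(g)+g\cdot\phi_2(h)+\phi_3(gh)
\end{equation}
on a non-null subset of $\Bb$. When $\alpha\neq1$, one can take $\lambda=0$ and $\ell=0$.
\end{theorem}
\begin{proof}
A bar denotes reduction modulo $K$. Apply Lemma \ref{lem:bsg} to $\bar\Gg$, and let $\Gamma\subset\Gg$ be the preimage of the resulting subgroup. It is definable. If $\Gamma'$ is a definable subgroup of countable index in $\Gamma$, then $\pi(\Gamma')$ is $\sigma$-internal of countable index. It is therefore non-null, so it has finite index, is internal, and contains all the translations.

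\emph{Step 1: a central kernel.} Choose a definable section $\gamma:\pi(\Gamma)\to\Gamma$ with $\gamma(1)=1$. Together with $K$, its image generates a definable subgroup $\Gamma_0$ of countable index. By Schreier's lemma, the kernel of $\pi$ in $\bar\Gamma_0$ is generated by the classes of the elements $\gamma(g)\gamma(h)\gamma(gh)^{-1}$. There are countably many of these classes, hence finitely many, and each has countably many conjugates in $\bar\Gamma_0$. The preimage $\Gamma_1$ of their centralizer in $\bar\Gamma_0$ is thus definable and of countable index. The kernel $C$ of $\pi$ in $\bar\Gamma_1$ is countable and central.

Any homomorphism $F\to C$ induced by a definable map is trivial, because its image is finite and $F$ is divisible.

\emph{Step 2: the translations.} Let $U$ be the preimage of $F$ in $\bar\Gamma_1$. The commutator with a fixed element of $U$ induces a homomorphism $F\to C$, so $U$ is abelian. Choose $\tau\in\Gamma_1$ with $\pi(\tau)=(0,t)$ and $t^\alpha\neq1$. When $\alpha\neq1$, require also $t^\alpha\neq t$. These conditions exclude only a null set of $t$.

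The endomorphism $v\mapsto\bar\tau v\bar\tau^{-1}v^{-1}$ of $U$ kills $C$ and lifts the multiplication by $t-1$. Dividing by $t-1$ in $F$, we obtain a homomorphic section $\sigma:F\to U$, induced by a definable map. Such a section is unique, since two of them differ by a homomorphism to $C$. Therefore $\sigma(F)$ is normal in $\bar\Gamma_1$.

Let $E\subset\Gamma_1$ be the preimage of $\sigma(F)$. It is a central extension of $F$ by $K$, and the cocycle of a definable section is internal. We can thus identify $E$ definably with the additive group of $R_\lambda$, for some $\lambda\in F$.

\emph{Step 3: the dilations.} The commutators of $\Gamma_1/E$ lie in the image of $C$. So
\[
\Gamma_2=\{\gamma\in\Gamma_1\mid\gamma\tau\gamma^{-1}\in E\tau\}
\]
is a definable subgroup of countable index. Conjugation by $\tau$ acts by $t$ on $F$ and by $t^\alpha$ on $K$, so $\tau-1$ is bijective on $E$. Every element of $E\tau$ is then conjugate to $\tau$ by a unique element of $E$. It follows that $\Gamma_2=E\rtimes M$, where $M$ is the centralizer of $\tau$ in $\Gamma_2$.

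An element $\mu\in M$ has $\pi(\mu)=(0,s)$ for some $s$. We claim that it acts on $E$ by
\begin{equation}\label{eq:action}
(a,k)\mapsto\bigl(sa,\ s^\alpha k+sL(\mu)a\bigr),
\end{equation}
for a definable homomorphism $L:M\to F$. If $\alpha=1$, the action differs from the multiplication by $(s,0)\in R_\lambda$ by an internal homomorphism $F\to K$. This homomorphism is linear, so $\mu$ acts as the multiplication by a unit $(s,sL(\mu))$, as claimed.

If $\alpha\neq1$, then $\lambda=0$, because an automorphism of $\Zz/p^2$ acts by the same scalar on its subgroup and on its quotient of order $p$. Hence $E$ is a plane over $F$, on which $\tau$ has two distinct eigenvalues. We change the identification with $R_0$ so that $F\times0$ is an eigenline of $\tau$. Then $M$ acts diagonally, and \eqref{eq:action} holds with $L=0$.

Write each $\gamma\in\Gamma_2$ as $(z,\phi(\gamma))\mu$, where $\pi(\gamma)=(z,s)$, and put $L(\gamma)=L(\mu)$. If $\pi(\gamma')=(z',s')$, then \eqref{eq:action} gives
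\begin{equation}\label{eq:product}
\phi(\gamma\gamma')=\phi(\gamma)+s^\alpha\phi(\gamma')+L(\gamma)sz'+\lambda W(z,sz').
\end{equation}
The scales of $\pi(M)$ form an internal subgroup of finite index in $F^\times$. On this subgroup, let $\ell$ be the composition of $L$ with a definable section of $M\to\pi(M)$. Since $M\cap K$ is trivial, $M\cap\ker\pi$ is countable. So the defect of $\ell$ has countable range, and hence finite range. Extend $\ell$ to a quasi-logarithm by $\ell(rs)=\ell(s)$, where $r$ runs through coset representatives. If $s$ denotes the scale of $\pi(\gamma)$, then $L(\gamma)-\ell(s)$ takes countably many values on $\Gamma_2$.

\emph{Step 4: the relations.} By Lemma \ref{lem:bsg} and countable additivity, there are $\xi,\zeta$ such that $X_g\in\Gamma_2\xi$ and $Z_{gh}\in\Gamma_2\zeta$ on a non-null internal subset of $\Bb$. Multiplying $\xi$ and $\zeta$ on the left by elements of $E$, we may suppose that $\pi(\xi)$ and $\pi(\zeta)$ fix $0$. By \eqref{eq:relations},
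\[
(X_g\xi^{-1})(\xi Y_h\zeta^{-1})=c(1,g,gh)\,(Z_{gh}\zeta^{-1}),
\]
and all the factors lie in $\Gamma_2$. Write $g=(a,s)$, and let $a+b$ be the point of $gh$. Then \eqref{eq:product} shows that
\[
c(1,g,gh)-\lambda W(a,b)-bL(X_g\xi^{-1})
\]
has the form of the right-hand side of \eqref{eq:coboundary}. This finishes the proof when $\alpha\neq1$.

Let $\alpha=1$. On a non-null subset, $L(X_g\xi^{-1})-\ell(s)$ is constant, and there are constants $k_1,k_2$ such that
\[
c_{e_\ell}(1,g,gh)=a\,\ell(a)+b\,\ell(b/s)+b\,\ell(s)-(a+b)\,\ell(a+b)+k_1a+k_2b.
\]
Also $c_{H_p}(1,g,gh)=W(a,b)$. The term $b\,\ell(s)$ cancels in $c_{u_0}$. Since $b/s$ is the point of $h$, each remaining term can be absorbed in $\phi_1$, $\phi_2$ or $\phi_3$.
\end{proof}

The left-hand side of \eqref{eq:coboundary} does not depend on the scales. The next lemma removes them from the right-hand side. \emph{Homogeneous} means homogeneous of degree $\alpha$.

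\begin{lem}\label{lem:scales}
Let $w$ and $w'$ be nonempty tuples of variables in $F^\times$, and let $s\in F^\times$. Let $\Phi(w,s)$ and $\Psi(w',s)$ be internal and homogeneous, and let $\Theta$ be internal. Suppose that
\[
\Phi(w,s)+\Psi(w',s)=\Theta(w,w')
\]
on a non-null set $D$. Then there are internal homogeneous functions $\Phi_0,\Psi_0$ such that $\Phi_0(w)+\Psi_0(w')=\Theta(w,w')$ on a non-null subset of $D$.
\end{lem}
\begin{proof}
Double $w'$ and fix the new copy. We find internal functions $q,r$ such that $\Phi(w,s)=q(w)+r(s)$ on a non-null internal set $D_1\subset D$. We may suppose that each $s$ that occurs in $D_1$ has a non-null fiber.

By doubling along the orbits of $F^\times$, both $(w,w',s)$ and $(tw,tw',ts)$ lie in $D_1$ for a non-null set of $(t,w,w',s)$. Fix suitable $w,w'$, and put $\rho(t)=t^\alpha q(w)-q(tw)$. Homogeneity gives
\[
r(ts)=\rho(t)+t^\alpha r(s)
\]
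for a non-null set of $(t,s)$ such that $ts$ occurs in $D_1$.

Apply Lemma \ref{lem:bsg} to $K\rtimes F^\times\to F^\times$, with $X_t=(\rho(t),t)$ and $Y_s=Z_s=(r(s),s)$. The group $\Gamma\cap K$ is countable and is stable under multiplication by uncountably many scalars $t^\alpha$, so it is trivial. Thus $\Gamma$ is abelian. It acts on $K$ by affine maps, and an element with $t^\alpha\neq1$ has a unique fixed point $k'$. This point is fixed by all of $\Gamma$. The condition $Z_s\in\Gamma\zeta$ now reads $r(s)=k'+ks^\alpha$, for a constant $k$.

On a non-null subset of $D_1$, we obtain
\[
\Phi(w,s)-ks^\alpha=q(w)+k',\qquad\Psi(w',s)+ks^\alpha=\Theta(w,w')-q(w)-k'.
\]
Double $s$. At almost every point of this subset, each left-hand side has a value that it takes for a non-null set of $s$. So it equals its $j$-th most frequent value, for some $j$. These values can be enumerated by homogeneous functions of $w$, respectively $w'$: enumerate them when the first coordinate is $1$, and extend by homogeneity. Countable additivity concludes the proof.
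\end{proof}

\begin{lem}\label{lem:bracket}
A quasi-logarithm is the sum of a function with finite range and an ultraproduct of bracket logarithms of some fixed rank.
\end{lem}
\begin{proof}
The values of the defect generate a free abelian subgroup of $F$, with a basis $k_1,\dots,k_d$. Write the defect as $\sum_jk_j\kappa_j$. The $\kappa_j$ are bounded internal integer-valued $2$-cocycles.

We now argue in each $\Fp$, and regard the $\kappa_j$ as functions of the exponents of $\varrho$. Put $f_j(n)=\sum_{0\le i<n}\kappa_j(i,1)$. Then
\[
\ell(\varrho^n)=\ell(1)+n\,\ell(\varrho)+\sum_jk_jf_j(n).
\]
The cocycle identity gives
\[
f_j(m+n)-f_j(m)-f_j(n)=\kappa_j(m,n)-\kappa_j(m,0),
\]
which is bounded independently of $p$. Hence $\theta_j=\lim_{n\to\infty}f_j(n)/n$ exists, and $f_j(n)-\lfloor\theta_jn\rfloor$ is bounded independently of $n$ and $p$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:shannon} and \ref{thm:tsallis}]
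Describe a triangle, up to translation, by $a=z_1-z_0$, $b=z_2-z_1$ and its scales $s_0,s_1,s_2$. By equivariance, \eqref{eq:coboundary} becomes
\[
(a+b)^\alpha u_0\left(\frac a{a+b}\right)=\Phi_1(a,s_0,s_1)+\Phi_2(b,s_1,s_2)+\Phi_3(a+b,s_0,s_2).
\]
The $\Phi_i$ are internal and homogeneous, and the identity holds on a non-null set on which $a/(a+b)\in\Omega_*$.

Each scale occurs in exactly two terms. We apply Lemma \ref{lem:scales} three times, with $(w;w';s)$ equal to
\[
(a,s_0;\ b,s_2;\ s_1),\qquad(a;\ a+b,s_2;\ s_0),\qquad(b;\ a+b;\ s_2).
\]
We are left with homogeneous functions of one variable, so the right-hand side becomes $Aa^\alpha+Bb^\alpha+C(a+b)^\alpha$. Thus
\[
u_0(y)=Ay^\alpha+B(1-y)^\alpha+C
\]
on a non-null subset of $\Omega_*$. When $\alpha=1$, Lemma \ref{lem:bracket} allows us to replace $\ell$ by a bracket logarithm, since on a further non-null subset this changes $e_\ell$ by an affine function. In both cases, we have the contradiction sought in Section \ref{sec:limit}.
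\end{proof}

\section{Sharpness: proof of Theorem \ref{thm:sharp}}

Put $w=1-x-y$ and $\partial(s,t)=\ell(s)+\ell(t/s)-\ell(t)$. For $u=\lambda H_p+e_\ell$, the left-hand side of \eqref{eq:main} minus the right-hand side is
\begin{equation}\label{eq:defect}
y\,\partial(1-x,y)-x\,\partial(1-y,x)+w\bigl(\partial(1-x,w)-\partial(1-y,w)\bigr).
\end{equation}

Suppose that $\ell$ has rank $d$. Each integer part contributes one of two values to $\partial$ when the addition of the indices has no carry modulo $p-1$, and one of three values otherwise. So $\partial$ takes at most $2^d+3^d$ values.

Let $u$ be as in (1), and take $v_1=v_2=v_3=\lambda H_p+e_\ell$. On the $m(p-3)$ pairs for which \eqref{eq:form} holds, the error in \eqref{eq:pexider} is given by one of at most $(2^d+3^d)^4$ affine functions of $(x,y)$. The most frequent one can be cancelled by adding affine functions to $v_1$ and $v_2$. This proves (1).

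For $\ell=\ind$, the value of $\partial(s,t)$ is $0$ if $\ind s\le\ind t$, and $-1$ otherwise. So \eqref{eq:defect} vanishes whenever $\ind(1-x)\le\ind y$, $\ind(1-y)\le\ind x$, and $\ind w$ does not lie between $\ind(1-x)$ and $\ind(1-y)$.

Let $\chi$ be a character of order $p-1$, and fix a nonzero $(m_1,\dots,m_5)\in\Zz^5$. Weil's bound, applied in one of the variables, gives
\[
\sum_{x,y}\chi\bigl(x^{m_1}y^{m_2}(1-x)^{m_3}(1-y)^{m_4}w^{m_5}\bigr)=O(p^{3/2}).
\]
By Weyl's criterion, the five indices, divided by $p-1$, become equidistributed in $[0,1]^5$. The proportion of pairs that satisfy the three conditions therefore tends to
\[
\int_0^1\!\!\int_0^1(1-s)(1-t)(1-|s-t|)\,\mathrm ds\,\mathrm dt=\frac14-\frac1{15}=\frac{11}{60}.
\]

Since $\ind$ is injective, the rest of (2) follows from the next lemma, applied to the ultraproduct of a sequence of counterexamples. So does (3). The ring of multipliers in the proof is a standard device of sum-product theory (cf. \cite{BKT}).

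\begin{lem}
Let $\ell$ be a quasi-logarithm. If $\lambda H_p+e_\ell$ agrees with an affine function on a non-null set, then $\lambda=0$ and $\ell$ is constant on a non-null set.
\end{lem}
\begin{proof}
Substitute $y=a/(a+b)$ and multiply by $a+b$. As the defect of $\ell$ has finite range, there are constants $k_1,k_2$ such that
\[
a(\ell(a)+k_1)+b(\ell(b)+k_2)+\lambda W(a,b)=(a+b)\ell(a+b)
\]
on a non-null set. This is a relation $X_a+Y_b=Z_{a+b}$ in $R_\lambda$, with $Z_a=(a,a\ell(a))$. Lemma \ref{lem:bsg} gives a subgroup $\Gamma\subset R_\lambda$ that maps onto $F$ with countable kernel. Adjoining $\zeta$ preserves these properties, so we may suppose that $Z_a\in\Gamma$ for all $a$ in a non-null internal set $D\subset F^\times$.

The elements $r\in R_\lambda$ such that $\{\gamma\in\Gamma\mid r\gamma\in\Gamma\}$ has countable index in $\Gamma$ form a subring $\mathcal O$. It contains no element $(0,k)$ with $k\neq0$, because $(0,k)\Gamma=0\times F$ is uncountable and meets $\Gamma$ in a countable set. Hence $\mathcal O\to F$ is injective.

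There is a non-null set of $(t,a)$ such that $a,ta\in D$ and the defect $\ell(ta)-\ell(t)-\ell(a)$ has a fixed value $k$. On this set, $Z_{ta}=r_tZ_a$, where $r_t=(t,t(\ell(t)+k))$. For all $t$ in a non-null internal set $D'$, the image of $\{\gamma\in\Gamma\mid r_t\gamma\in\Gamma\}$ in $F$ thus contains a non-null set. This image is then all of $F$, so $r_t\in\mathcal O$.

By the Cauchy--Davenport theorem, every element of $F$ is a sum of $n$ elements of $D'$, for some finite $n$. So $\mathcal O$ is internal and maps bijectively onto $F$. But for each prime, $R_\lambda$ has a subring with $p$ elements containing $1$ only if $\lambda=0$, and that subring is $\Fp\times0$. Therefore $\lambda=0$, and $\ell=-k$ on $D'$.
\end{proof}

\section{Real probabilities: proof of Theorem \ref{thm:real}}

We may suppose that $u$ and $\Omega$ are Borel, and that each nonempty fiber of $\Omega$ over the coordinate $y$ has positive measure. We use $c=c_u$ and $P$ for triples $z_0<z_1<z_2$, and only increasing affine maps.

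Choose a density point of $\{(T,\omega)\in\Rr^4\mid\omega\in P(T)\}$. Let $Q_r$ be the open cube of radius $r$ around its first three coordinates. For $T,T'\in Q_r$, let $O(T,T')$ be the alternating sum of $c$ over the eight triples that take each coordinate from $T$ or from $T'$, with the sign $+$ for $T$. By \eqref{eq:cone}, it vanishes if the eight sets $P$ have a common point. So the proportion of $Q_r^2$ on which $O\neq0$ tends to $0$ with $r$.

The same holds, uniformly, if two coordinates of $T$ are prescribed. Indeed, the condition $O\neq0$ is invariant under affine maps. The maps that move the two prescribed coordinates to any other position in $Q_r$ have slopes close to $1$, and send $Q_r$ into $Q_{\kappa r}$ for a fixed $\kappa$. The conditional proportion is thus at most a constant times the proportion in $Q_{\kappa r}^2$.

Changing one coordinate at a time, we can write $O(T,T')-O(T,T'')$ as a signed sum of three values of $O$, each involving only two coordinates of $T$. Hence, for $r$ small and \emph{every} $T\in Q_r$, the function
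\[
f_T(T')=c(T)-O(T,T')
\]
takes a single value $c^*(T)$ on more than $9/10$ of $Q_r$. Moreover, we can fix $r$ so small that $c^*(T)=c(T)$ and $P(T)\neq\emptyset$ on more than half of $Q_r$. The function $c^*$ has three properties.
\begin{enumerate}
\item It is continuous. Each of the seven terms of $f_T$ involves a coordinate of $T'$, and the shape has nonzero derivative in that coordinate. By Lusin's theorem, $T\mapsto f_T$ is continuous for convergence in measure.
\item If $g$ is close to the identity and $T,gT\in Q_r$, then $c^*(gT)=g\cdot c^*(T)$. This holds because $f_{gT}(gT')=g\cdot f_T(T')$ and $gQ_r$ nearly coincides with $Q_r$.
\item Its alternating sum over the corners of any box in $Q_r$ vanishes. A single $T'$ computes $c^*$ at all eight corners, and each term of $f_T(T')$ omits a coordinate of $T$.
\end{enumerate}

By (1) and (2), we have locally $c^*=c_{u^*}$, with $u^*$ continuous on an interval. By (3), $\partial_0\partial_1\partial_2c_{u^*}=0$ in the sense of distributions. This is a linear differential equation of order three for $u^*$, with smooth coefficients. Its leading coefficient does not vanish, since the three partial derivatives of the shape do not. So its solutions form a space of dimension three.

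The functions $y^\alpha$, $(1-y)^\alpha$ and $1$ are solutions, and they are independent when $\alpha\neq1$. When $\alpha=1$, the functions $H(y)$, $y$ and $1$ are independent solutions. Thus $u^*$ has the asserted form. Countably many of these neighborhoods cover $Q_r$, and one of them contains a set of positive measure on which $c=c^*$ and $P\neq\emptyset$. The shapes of this set form a set of positive measure, and the pairs of $\Omega$ above them give the required subset. \qed

\end{document}
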